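# Correlated Multiarmed Bandits with an Exact Prior Mean: Limits of Upper Credible Limit Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlated upper credible limit (UCL) algorithm of Srivastava, Reverdy and Leonard multiplies each exploration bonus by the Euclidean norm of the arm's posterior correlations. For large $N$, we construct $N$-armed Gaussian bandits on which, with any prescribed probability below one, it never selects the best arm during the first $e^{\Omega(N)}$ steps. The prior mean is exactly correct, the prior correlation matrix is close to the identity, and the gaps lie between a constant and $O(\sqrt N)$. This refutes the regret bound stated for the algorithm. We then treat all symmetric, monotone, 1-Lipschitz inflation rules. For credibility levels $1-1/(Kt^a)$ with $K>2$ and $a>1$, one geometric parameter of the rule determines the worst-case exponent up to a factor $O(\log N)$. For the $\ell_p$ norm the exponent is $N^{\min\{1,\,2-2/p\}}$, up to that factor. Finally, every such rule makes $\Omega(N^2)$ suboptimal selections on some instance with an exact prior mean, even under a larger nondecreasing credibility schedule. This order is attainable up to a logarithm.

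## 1. Introduction

In a multiarmed bandit (MAB) problem, a decision-maker repeatedly samples one of $N$ arms and tries to concentrate on the arm with the largest mean. A correlated prior lets a sample from one arm inform the estimates of the others. It also lets their estimation errors accumulate in an arm that has never been sampled. In this paper we quantify this second effect.

Kaufmann et al. [2] proposed ranking arms by a posterior quantile, and Reverdy et al. [3] studied the Gaussian version, called UCL. Srivastava et al. [1] introduced the correlated UCL algorithm, which inflates the bonus of arm $i$ by $(\sum_j\rho_{ij}^2)^{1/2}$, where $\rho_{ij}$ are the posterior correlations. Their Theorem 8 bounds the number of selections of each suboptimal arm by a logarithmic term plus a constant governed by the error in the prior mean. For an exact prior mean and gaps bounded below, it gives $O(N\log T)$ suboptimal selections in $T$ steps. The proof treats the posterior mean as though the sample sizes had been fixed in advance. For uncorrelated uninformative priors, the concentration step in the UCL analysis was later repaired [4]. We show that the correlated statement cannot be repaired.

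Srinivas et al. [5] showed that a bonus of order $\sqrt{\log(Nt)}$ posterior standard deviations suffices when the means are drawn from the prior. For fixed means, the confidence sets of Abbasi-Yadkori et al. [6] are wider by roughly $\sqrt N$. Lattimore [7] proved, in continuous time, that such sets cannot be improved for general adaptive designs. That result does not concern the design generated by a particular bandit algorithm. Among results about algorithms, optimism can be asymptotically suboptimal [8], large bonuses cause excess exploration [9, 10], and a sufficiently small constant bonus gives linear regret on a polygon [11].

Adaptive sampling biases sample means downward [12]. The closest work to ours is that of Hamidi and Bayati [13], who turned such a bias into an exponentially long failure of linear Thompson sampling. They sample two coordinates, let the algorithm choose which to sample again, and add the resulting biases over many independent blocks. We borrow this idea. In their construction, changing action sets dictate the order of sampling and withhold the best arm until the bias has formed. Their example with fixed actions instead uses true means far from the prior mean. Here all arms are always available and the prior mean is exact, so the algorithm must create the bias itself and renew it as its bonus grows.

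We make three contributions.

First, for every inflation rule $F$ in the class of Section 2, we show that the best arm can remain unselected until the bonus multiplier reaches the order of an explicit quantity $\kappa(F)$.

Second, we prove a regret upper bound in terms of the same quantity. It shows that the Euclidean inflation of [1] has essentially the same worst-case exponent as no inflation, whereas $\ell_1$ inflation has polynomial dependence on $N$.

Third, we show that no rule in the class, under any admissible schedule, achieves $O(N\log T)$ suboptimal selections. The best possible dependence on $N$ is quadratic, up to a logarithm.

Section 2 defines the algorithms. Section 3 gives the main lower bound, and Section 4 gives the upper bound and the quadratic barrier. Section 5 illustrates the results for $\ell_p$ norms, and Section 6 concludes.

## 2. MAB Problem and Inflated UCL Algorithms

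### 2.1. The MAB problem

There are $N\ge2$ arms. Arm $i$ gives independent $\mathcal N(m_i,1)$ rewards, the best arm $i^*$ is unique, and $\Delta_i=m_{i^*}-m_i$. Let $n_i(T)$ count the selections of arm $i$ through time $T$, and let
$$Z(T)=\sum_{i\ne i^*}n_i(T).$$
The cumulative expected regret is at least $\mathbb E[Z(T)]\min_{i\ne i^*}\Delta_i$.

An *instance* consists of $m$ and a prior $\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$. We call it *exact* if $\mu_0=m$ and every prior variance is at most one.

Let $S_i(n)$ be the sum of the first $n$ noise terms of arm $i$. Put $V(t)=\operatorname{diag}(n_i(t-1))$ and $\mathbf S(t)=(S_i(n_i(t-1)))_i$. The posterior before the $t$-th selection satisfies
$$\Sigma(t)=(\Sigma_0^{-1}+V(t))^{-1},\qquad \mu(t)-m=\Sigma(t)\big(\Sigma_0^{-1}(\mu_0-m)+\mathbf S(t)\big).\tag{1}$$
Its standard deviations and correlations are denoted by $\sigma_i(t)$ and $\rho_{ij}(t)$.

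### 2.2. Inflation rules

An *inflation rule* is a function $F:[0,1]^{N-1}\to[1,\infty)$ with $F(0)=1$ that is invariant under permutations, and nondecreasing and 1-Lipschitz in each coordinate. The associated algorithm selects an arm maximizing
$$Q_i(t)=\mu_i(t)+b_t\,\sigma_i(t)\,F^{i}(t),\qquad F^{i}(t)=F\big((|\rho_{ij}(t)|)_{j\ne i}\big).$$
Ties may be broken in any way that depends only on the past. The second term is the *bonus*.

Fix $K>2$ and $a>0$, and set
$$q_t=\Phi^{-1}\Big(1-\frac1{Kt^a}\Big),\qquad \Delta=\frac{q_1}{2}>0 .$$
Standard Gaussian tail estimates give $q_t^2\le2\log(Kt^a)$ and $q_t^2/\log t\to2a$. A schedule $(b_t)$ is *admissible* if it is deterministic, nondecreasing, and satisfies $b_t\ge q_t$. It may depend on $N$.

The main examples are $F_p(x)=\|(1,x)\|_p$. With $b_t=q_t$, the rule $F_\infty\equiv1$ gives UCL and $F_2$ gives correlated UCL. The latter also has an initialization phase, which samples only arms whose posterior variance exceeds $1/\nu\ge1$. That phase is empty on exact instances.

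The parameter that governs our results is
$$\kappa=\kappa(F)=\max\Big\{\frac{\|x\|_1}{F(x)}\;:\;x\in[0,1]^{N-1},\ \|x\|_2\le1\Big\}\le\sqrt N .$$

## 3. Loss of the Optimal Arm

### 3.1. A pair of correlated arms

Consider two arms, called *twins*, with equal true means, an exact prior mean, unit prior variances, and prior correlation $r\in(0,1/4]$. The *alternating schedule* starts with twin 1. Thereafter it selects the less sampled twin if the counts differ, and the twin with the larger noise sum if they agree.

After $k$ selections, let $v_k\ge v_k'$ be the two posterior variances, $\varrho_k$ the posterior correlation, and $Y^k$ the sum of the errors of the two posterior means. Define
$$U=2\sum_{e=1}^2\sup_{n\ge0}\frac{|S_e(n)|}{1+n}.$$

**Lemma 1 (Selection bias in a pair).**

1. For any counts, the absolute errors of the two posterior means sum to at most $U$, and $\mathbb E U^2<\infty$. At equal counts, the twin with the larger noise sum has the larger posterior mean.
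2. The sequences $v_k,v'_k,\varrho_k$ are deterministic. The variance $v_k$ decreases strictly from $1$ to $0$, the correlation $\varrho_k>0$ decreases from $r$, and $v'_k<v_k$ for odd $k$.
3. $\mathbb EY^k\le0$ for every $k$, and $\mathbb EY^3\le-1/12$.

*Proof.* Put $\lambda=1/(1-r^2)$ and $\gamma=r\lambda$. At counts $(n_1,n_2)$, the posterior covariance is
$$\frac1J\begin{pmatrix}\lambda+n_2&\gamma\\ \gamma&\lambda+n_1\end{pmatrix},\qquad J=(\lambda+n_1)(\lambda+n_2)-\gamma^2.$$
The error vector is this matrix times $(S_1(n_1),S_2(n_2))^\top$. Since $J\ge(1-r^2)(\lambda+n_1)(\lambda+n_2)$, column $e$ sums to at most $2/(1+n_e)$. This gives the bound by $U$. Doob's inequality on dyadic blocks gives
$$\mathbb E\sup_n\frac{S_e(n)^2}{(1+n)^2}\le\sum_{l\ge0}\frac{4\cdot2^{l+1}}{4^l}<\infty .$$
At counts $(n,n)$, the posterior means differ by $(S_1(n)-S_2(n))/(\lambda+n+\gamma)$. This proves the first statement.

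With $n_1=\lceil k/2\rceil$ and $n_2=\lfloor k/2\rfloor$, the second statement follows from
$$\frac1{v_k}=\lambda+n_2-\frac{\gamma^2}{\lambda+n_1},\qquad \frac{v_k'}{v_k}=\frac{\lambda+n_2}{\lambda+n_1},\qquad \varrho_k=\frac{\gamma}{\sqrt{(\lambda+n_1)(\lambda+n_2)}}.$$

Finally, $Y^{2n}$ is a deterministic multiple of $S_1(n)+S_2(n)$, so it has mean zero. If $z$ is the noise at selection $2n+1$, then
$$J\,Y^{2n+1}=(\lambda+\gamma+n)\big(S_1(n)+S_2(n)+z\big)+\min\{S_1(n),S_2(n)\}.$$
Hence $\mathbb EY^{2n+1}=-\sqrt{n/\pi}/J$. For $n=1$ we have $J=4\lambda+2\le94/15$, which gives $\mathbb EY^3\le-1/12$. ∎

### 3.2. Regret lower bound

**Theorem 2 (Loss of the optimal arm).** Fix $r\in(0,1/4]$. There are constants $s=s(r,K)\in(0,1)$ and $c=c(r,K,a)>0$ with the following property. For every $N$, every inflation rule $F$, and every $x\in[0,1]^{N-1}$ with $\|x\|_2\le1$, there is an exact instance such that:

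1. the prior standard deviation is $s/F(x)$ at the optimal arm and $1$ at every other arm;
2. the prior correlation matrix $R_0$ has nonnegative entries and $\|R_0-I\|_{\mathrm{op}}\le2r$;
3. every gap lies in $[\Delta,\ \Delta+\|x\|_1/F(x)]$;
4. for every admissible schedule, with probability at least $1-r$, the optimal arm is not selected at any time $t$ with
$$b_t\le c\,\|x\|_1/F(x).$$

*Proof.* See Appendix A. ∎

Taking $x$ to attain $\kappa$ and $b_t=q_t$, we obtain
$$\mathbb E Z(T)\ge(1-r)T\qquad\text{for all }T\le\big(e^{c^2\kappa^2/2}/K\big)^{1/a}.\tag{2}$$

**Remark 3 (Mechanism).** The instance contains many independent pairs with increasing gaps, each weakly correlated with the optimal arm. When the multiplier is $b$, the pairs whose gaps lie in an interval of length proportional to $b$ have typically been sampled exactly three times. Their negative biases add up in the estimate of the optimal arm and outweigh its bonus. As $b$ grows, these pairs receive more samples, but pairs with larger gaps replace them.

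## 4. Limits of Inflation

### 4.1. Regret upper bound

The next result allows any prior mean. Define $\bar F=\max F\le N$ and
$$D^2=(\mu_0-m)^\top\Sigma_0^{-1}(\mu_0-m),\qquad \Gamma_t=2(1+\kappa)\sqrt{\log\big(6N\log_2(2t)\big)}.$$

**Theorem 4 (Regret for a general rule).** For every instance, inflation rule and admissible schedule, with or without the initialization phase, each suboptimal arm satisfies
$$\mathbb E\,n_i(T)\le1+\frac{4b_T^2\bar F^2}{\Delta_i^2}+\sum_{t=1}^T\exp\Big(-\tfrac12(b_t-D-\Gamma_t)_+^2\Big).$$
If $b_t=q_t$ and $a>1$, the sum is at most $\exp\big(C(D^2+(1+\kappa^2)\log N)\big)$, where $C$ depends only on $K$ and $a$.

*Proof.* See Appendix B. ∎

### 4.2. A quadratic barrier

The failure in Theorem 2 can be prevented by enlarging $F$ or $b_t$. Either change causes excess exploration on another instance.

**Theorem 5 (Quadratic barrier).** There are $c'>0$ and $N_0$, depending only on $K$ and $a$, such that the following holds for $N\ge N_0$. For every inflation rule and admissible schedule, some exact instance with all gaps at least $\Delta$ has
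$$\mathbb EZ(2N^2)\ge c'N^2 .$$

*Proof.* See Appendix C. ∎

**Remark 6 (The barrier is attained).** The rule $F(x)=\min\{1+\|x\|_1,\sqrt N\}$ has $\kappa\le1$ and $\bar F^2\le N$. Take
$$b_t=\max\Big\{q_t,\ 4\sqrt{\log(6N\log_2(2t))}+2\sqrt{\log t}\Big\}.$$
On an exact instance, the sum in Theorem 4 is then at most $\sum_t t^{-2}$. Hence $\mathbb EZ(T)=O(N^2\log(NT))$ when all gaps are at least $\Delta$. The wide confidence sets of [6] give the same order up to logarithms. Theorem 5 shows that adapting the width through an inflation rule cannot improve the power of $N$.

## 5. Illustrations

Let $b_t=q_t$ with $a>1$. Define $\mathcal R(F)$ as the supremum of $\mathbb EZ(T)/\log T$ over all $T\ge2$ and all exact $N$-armed instances with gaps at least $\Delta$. It is the best constant in a uniform logarithmic bound for the rule $F$.

**Corollary 7 (Worst-case exponent).** There are $c_*,C_*>0$, depending only on $K$ and $a$, such that for all sufficiently large $N$ and every inflation rule,
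$$c_*(\kappa^2+\log N)\le\log\mathcal R(F)\le C_*(1+\kappa^2)\log N .$$

*Proof.* For the upper bound, sum Theorem 4 over the arms with $D=0$. For the lower bound, Theorem 5 gives $\mathcal R(F)\ge N$ when $N$ is large. This suffices when $\kappa$ is below any fixed constant. When $\kappa$ exceeds a large enough constant, (2) with $r=1/4$ also shows that $\log\mathcal R(F)$ is at least a constant times $\kappa^2$. ∎

For the rule $F_p$, put $\bar p=\min\{p,2\}$. Hölder's inequality gives $\kappa\le(N-1)^{1-1/\bar p}$. The vector with all entries $(N-1)^{-1/\bar p}$ has $F_p(x)\le2$, so $\kappa$ is at least half this bound. Corollary 7 therefore gives the following orders.

| Rule | Lower bound on $\log\mathcal R$ | Upper bound on $\log\mathcal R$ |
|---|---|---|
| UCL, $p=\infty$ | $N$ | $N\log N$ |
| Correlated UCL, $p=2$ | $N$ | $N\log N$ |
| $1<p<2$ | $N^{2-2/p}$ | $N^{2-2/p}\log N$ |
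| $p=1$ | $\log N$ | $\log N$ |

More generally, polynomial dependence on $N$ holds if $\kappa=O(1)$ and requires $\kappa=O(\sqrt{\log N})$. Thus a rule with polynomial dependence must dominate the $\ell_1$ norm on the Euclidean unit ball, up to a factor $O(\sqrt{\log N})$.

**Remark 8 (Theorem 8 of [1]).** Take $p=2$, $r=1/4$ and the constant vector above. The instance of Theorem 2 has $\Sigma_0\succeq(s^2/4)I$. The confidence parameters $\delta^2$ and $\delta^2_{i\text{-cond}}$ of [1] are therefore bounded independently of $N$ and $a$, so $a$ can be fixed as large as that paper requires. Its error parameters $\beta_i$ all vanish. Its bound then reads $\mathbb EZ(T)=O(N\log T)$, which contradicts (2) at $T=N^2$ for large $N$.

**Remark 9 (Scope).** The correlations cause the failure. If they are deleted from the same prior, then $|\mu_i-m_i|\le\sigma_i|S_i(n_i)|/\sqrt{n_i}$ for every sampled arm. A union bound over $n_i$, as in [14], gives $\mathbb EZ(T)=O(N\log T)$ for $a>2$.

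There is no conflict with Bayesian guarantees such as [5], because the center of a high-dimensional Gaussian is not a typical draw from it. Our constant $c$ is small, and we make no claim about the 100-arm simulations in [1].

## 6. Conclusions and Future Directions

An exact prior mean does not protect correlated UCL from the bias created by its own sampling. For the inflation rules studied here, the parameter $\kappa$ determines the worst-case exponent up to a logarithmic factor, and the best achievable dependence on the number of arms is essentially quadratic.

Three questions remain open. The first is whether the factor $\log N$ between the bounds of Corollary 7 can be removed. The second is how the exponent changes when all means lie in a fixed interval, since our construction uses a range of order $\kappa$. The third is whether the failure occurs for specific spatial kernels, such as the exponential kernel on a planar grid.

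## Appendix A. Proof of Theorem 2

### A.1. Constants

We use the notation of Lemma 1. Set
$$\bar U=\mathbb EU,\qquad\omega=\sqrt{v_2}-\sqrt{v_3},\qquad G=\frac{48}{\omega},\qquad\theta=\frac{r}{(1+r)G}<1 .$$
Choose the following constants in order. Each depends only on $r$.

- An integer $k_0\ge3$ with $2\bar U\sqrt{v_{k_0}}\le\omega/48$.
- A number $\epsilon\in(0,1/8]$ with $\epsilon\,(6+8\bar U(k_0+1))\le\omega/48$ and $\sqrt{v_k}-\sqrt{v_k'}\ge2\epsilon$ for all odd $k\le k_0$.
- A number $L>0$ with $\mathbb E[U\mathbf 1_{U>L}]\le\epsilon$. Define $X^0=U$, and $X^k=Y^k+2U\mathbf 1_{U>L}$ for $1\le k\le k_0$.
- A number $A\ge2\max_k|\mathbb EX^k|$ with $\mathbb P(U>A)+16A^{-2}\sum_{k=0}^{k_0}\operatorname{Var}X^k\le r$.

Next put
$$C_1=2\bar U+\frac{A(\bar U+1)}{q_1},\qquad s=\frac{\epsilon}{1+GC_1}.$$
These depend only on $r$ and $K$. Finally, choose an integer $n_0\ge\epsilon^{-2}$ with
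$$(2k_0+2)A+L+\Delta<\epsilon s\,q_{n_0},\tag{A.1}$$
and set $c=\min\{\theta/8,\ \Delta/(n_0+2)\}$.

If $\|x\|_1<2(n_0+2)$, then $c\|x\|_1/F(x)<q_1$. Statement 4 is vacuous, and a diagonal prior with all gaps equal to $\Delta$ satisfies the others. Assume from now on that $\|x\|_1\ge2(n_0+2)$.

### A.2. The instance

Sort $x$ in nonincreasing order. Let $M=\lfloor(N-1-n_0)/2\rfloor$ and $u_j=x_{n_0+2j}$ for $1\le j\le M$. Then
$$u_j\le n_0^{-1/2}\le\epsilon,\qquad 2\sum_ju_j^2\le1,\qquad 2\sum_ju_j\ge\|x\|_1-n_0-1\ge\tfrac12\|x\|_1 .$$
Define $\ell_j=\theta u_j/F(x)$ and $d_j=\ell_1+\dots+\ell_j$. Then $\sum_j\ell_j^2\le1$ and
$$2c\,\|x\|_1/F(x)\le d_M\le\|x\|_1/F(x).\tag{A.2}$$

There are three kinds of arms:

- the optimal arm, with mean $\Delta$ and prior standard deviation $h=s/F(x)$;
- $M$ pairs of twins as in Section 3.1, where both twins of pair $j$ have mean $-d_j$;
- the remaining arms, called *decoys*, with mean $0$ and prior variance $1$. There are at least $n_0$ of them.

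The optimal arm has prior correlation $ru_j$ with each twin of pair $j$. All correlations not yet specified are zero, and $\mu_0=m$. Thus
$$\|R_0-I\|_{\mathrm{op}}\le r+r\Big(2\sum_ju_j^2\Big)^{1/2}\le2r .$$
The prior is therefore positive definite, and statements 1–3 hold.

Generate two independent noise sequences for each pair, and assign the first to whichever twin is selected first. Every selection still reveals a fresh standard normal variable, so the law of the process is unchanged. These sequences define variables $U_j,Y_j^k,X_j^k$ that are independent and identically distributed over $j$. Let $Y_j(t)$ be the actual sum of the two posterior mean errors of pair $j$ at time $t$.

### A.3. The posterior before the optimal arm is sampled

Write $\xi$ for the centered prior vector. Its coordinate at the optimal arm can be represented as
$$\xi_{i^*}=\frac{hr}{1+r}\sum_ju_j(\xi_{j,1}+\xi_{j,2})+\zeta,$$
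where $\zeta$ is independent of all other arms and $\operatorname{Var}\zeta\ge h^2(1-r^2)\ge h^2/4$.

Until the optimal arm is sampled, distinct pairs and decoys remain independent under the posterior, and $h/2\le\sigma_{i^*}(t)\le h$. A twin in pair $j$ with posterior standard deviation $\sigma$ has covariance at most $2hru_j\sigma$ with the optimal arm. Their correlation is therefore between $0$ and $4ru_j\le u_j$.

It follows that the correlations of the optimal arm are dominated by a permutation of $x$, so its bonus is at most $b_thF(x)=sb_t$. Hence
$$Q_{i^*}(t)\le\Delta+sb_t+sG\sum_j\ell_jY_j(t).\tag{A.3}$$

Each twin is correlated with only two other arms, with correlations at most $r$ and $\epsilon$. Its bonus is thus at most $2b_t$. Define
$$w_k=\sqrt{v_k}\,F(\varrho_k,0,\dots,0).$$
This sequence is decreasing, $w_k\le\frac54\sqrt{v_k}$, and $w_2-w_3\ge\omega$. Suppose a pair has counts $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. The symmetry and Lipschitz properties of $F$ give three facts.

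- **(B1)** The larger of its two bonuses lies in $[b_tw_k,\ b_t(w_k+\epsilon)]$.
- **(B2)** If $k$ is even, the two bonuses are equal.
- **(B3)** If $k\le k_0$ is odd, the bonus of the less sampled twin is larger by at least $b_t(\sqrt{v_k}-\sqrt{v'_k}-\epsilon)\ge\epsilon b_t$.

### A.4. A likely event

**Lemma 10 (Uniform averaging).** With probability at least $1-r$, the posterior mean of the first decoy is at least $-A$ as long as the optimal arm is unsampled, and
$$\sum_{j:\,d_j\in I}\ell_jX_j^k\le|I|\,\mathbb EX^k+A\tag{A.4}$$
for every interval $I\subseteq[0,d_M]$ and every $0\le k\le k_0$.

*Proof.* The posterior mean of the decoy has the form $S(n)/(1+n)$, so the first assertion fails with probability at most $\mathbb P(U>A)$. Kolmogorov's maximal inequality gives
$$\mathbb P\Big(\max_{n\le M}\Big|\sum_{j\le n}\ell_j(X_j^k-\mathbb EX^k)\Big|>\frac A4\Big)\le\frac{16\operatorname{Var}X^k}{A^2}.$$
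Outside these events, each centered sum over consecutive indices is at most $A/2$. Since $\ell_j\le1$, the total weight $\sum_{d_j\in I}\ell_j$ differs from $|I|$ by at most one. The choice of $A$ completes the proof. ∎

### A.5. The optimal arm is not selected

Work on the event of Lemma 10, excluding the null event that two twins have equal noise sums at some common positive count. Suppose the optimal arm is first selected at a time $t$ with
$$b:=b_t\le c\|x\|_1/F(x).$$
By (A.2), $2b\le d_M$. By comparison with the first decoy, every arm selected up to and including time $t$ has index at least $-A$ when selected. We show that $Q_{i^*}(t)<-A$, a contradiction.

*Step 1: the multiplier $b$ is large.* An unsampled pair $j$ has indices at most $-d_j+2b$. Only pairs with $d_j\le2b+A$ can therefore have been sampled, and the others have $Y_j(t)=0$. Lemma 1 and (A.4) with $k=0$ give
$$\sum_j\ell_jY_j(t)\le(2b+A)\bar U+A\le C_1b .$$
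By (A.3), $Q_{i^*}(t)\le\Delta+\epsilon b<b$.

If $t\le n_0$, some decoy is unsampled and has index exactly $b$, so the optimal arm would not be selected. Hence $t>n_0$ and $b\ge q_{n_0}$. Now (A.1) gives
$$(2k_0+2)A+L+\Delta<\epsilon sb\le\epsilon^2b,\qquad Q_{i^*}(t)\le2\epsilon b.\tag{A.5}$$

*Step 2: the gap determines the sample count.* For $1\le k\le k_0$, define the possibly empty interval
$$I_k=\big[(w_k+4\epsilon)b,\ (w_{k-1}-4\epsilon)b\big].$$
We claim that if $d_j\in I_k$ and $U_j\le L$, then pair $j$ has been selected exactly $k$ times before $t$, following the alternating schedule.

If this pair is selected at a time $t'<t$, then $-d_j+L+2b_{t'}\ge-A$. Since $d_j\ge4\epsilon b$, (A.5) gives $b_{t'}\ge\epsilon b$. At equal counts, (B2) and Lemma 1 show that the choice agrees with the alternating schedule. After an odd number of selections not exceeding $k_0$, the advantage in (B3) is at least $\epsilon^2b>L$, so the less sampled twin is chosen. By induction, the first $k$ selections of the pair follow the alternating schedule, as far as they occur before $t$.

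If there were fewer than $k$ selections, (B1) would give one twin an index at time $t$ of at least
$$-d_j-L+bw_{k-1}\ge4\epsilon b-L>Q_{i^*}(t).$$
If there were more than $k$, the index at the $(k+1)$-th selection would be at most
$$-d_j+L+b(w_k+\epsilon)\le L-3\epsilon b<-A .$$
Both are impossible, which proves the claim.

Since $|Y_j(t)|$ and $|Y_j^k|$ are always at most $U_j$, it follows that
$$Y_j(t)\le X_j^k\qquad\text{whenever }d_j\in I_k,\tag{A.6}$$
whether or not $U_j\le L$.

*Step 3: the biases add up.* By (B1) and (A.5), pairs with $d_j>(w_0+4\epsilon)b$ are unsampled and contribute zero. Note that $(w_0+4\epsilon)b\le2b\le d_M$.

The intervals $I_k$ are disjoint and have total length at most $2b$. Also $|I_3|\ge(\omega-8\epsilon)b$ and $\mathbb EX^k\le\mathbb EY^k+2\epsilon$. Lemma 1, (A.4) and (A.6) therefore give
$$\sum_{k=1}^{k_0}\ \sum_{d_j\in I_k}\ell_jY_j(t)\le-\frac{(\omega-8\epsilon)b}{12}+4\epsilon b+k_0A .$$

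Every remaining $d_j$ lies in $[0,w_{k_0}b]$ or within $4\epsilon b$ of one of $w_0b,\dots,w_{k_0}b$. Intersect these $k_0+2$ intervals with $[0,d_M]$ and apply (A.4) with $k=0$. Their contribution is at most
$$\bar U\big(2\sqrt{v_{k_0}}+8\epsilon(k_0+1)\big)b+(k_0+2)A .$$

Adding the two bounds and using (A.5),
$$\sum_j\ell_jY_j(t)\le b\Big(-\frac\omega{12}+2\bar U\sqrt{v_{k_0}}+\epsilon\big(6+8\bar U(k_0+1)\big)\Big)\le-\frac{\omega b}{24}.$$
Since $G=48/\omega$, (A.3) and (A.5) give $Q_{i^*}(t)\le\Delta-sb<-A$. This is the required contradiction. ∎

## Appendix B. Proof of Theorem 4

We bound the estimation error uniformly over the sample sizes and then use the counting argument of [14]. For $F\equiv1$, a comparable concentration bound appears in [8].

Suppress the argument $t$. By (1),
$$\Sigma\Sigma_0^{-1}\Sigma\preceq\Sigma,\qquad\Sigma V\Sigma\preceq\Sigma .$$
The first inequality and Cauchy–Schwarz bound the prior term of $\mu_i-m_i$ by $\sigma_iD$ in absolute value. The noise term is
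$$(\Sigma\mathbf S)_i=\sigma_i\sum_{j:\,n_j\ge1}y_j\frac{S_j(n_j)}{\sqrt{n_j}},\qquad y_j=\rho_{ij}\sigma_j\sqrt{n_j}.$$
The second inequality gives $\|y\|_2\le1$ and $n_j\sigma_j^2\le1$, so $|y_j|\le|\rho_{ij}|$. The definition of $\kappa$ and the monotonicity of $F$ then give
$$\|y\|_1\le1+\kappa F^i\le(1+\kappa)F^i .$$
Consequently, for all arms simultaneously,
$$|\mu_i-m_i|\le\sigma_iF^i\,(D+W_t),\tag{B.1}$$
where
$$W_t=\sup\Big\{\sum_jy_j\frac{S_j(k_j)}{\sqrt{k_j}}\;:\;\|y\|_2\le1,\ \|y\|_1\le1+\kappa,\ 1\le k_j\le t\Big\}.$$

Let $M_t=\max_{j\le N,\,k\le t}|S_j(k)|/\sqrt k$. The exponential maximal inequality on dyadic blocks gives
$$\mathbb P(M_t>z)\le2N\log_2(2t)\,e^{-z^2/4}.$$
Integration yields $\mathbb EM_t^2\le4\log(6N\log_2(2t))$. Hence $\mathbb EW_t\le(1+\kappa)\mathbb EM_t\le\Gamma_t$.

A 1-Lipschitz function $g$ of a standard normal vector satisfies $\mathbb P(g>\mathbb Eg+z)\le e^{-z^2/2}$ for $z\ge0$ [15, Theorem 5.6]. This applies to $W_t$, which is a supremum of linear forms of norm at most one in the noise variables. Thus
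$$\mathbb P(D+W_t>b_t)\le\exp\Big(-\tfrac12(b_t-D-\Gamma_t)_+^2\Big).$$

An arm that has been sampled has posterior variance at most one, so every later selection of it is made by the index. Suppose such a selection of arm $i$ occurs when $D+W_t\le b_t$. By (B.1),
$$m_{i^*}\le Q_{i^*}(t)\le Q_i(t)\le m_i+\frac{2b_T\bar F}{\sqrt{n_i(t-1)}}.$$
This can happen at most $4b_T^2\bar F^2/\Delta_i^2$ times. Adding the first selection and the expected number of times with $D+W_t>b_t$ proves the first claim.

Now let $b_t=q_t$ with $a>1$. Choose $a'\in(1,a)$ and $\eta>0$ such that $q_t\ge(\sqrt{2a'}+2\eta)\sqrt{\log t}$ for all large $t$. Since $\kappa^2\le N$, there is $C'=C'(K,a)$ such that this inequality and $\max\{D,\Gamma_t\}\le\eta\sqrt{\log t}$ both hold whenever
$$\log t\ge C'\big(D^2+(1+\kappa^2)\log N\big).$$
The corresponding summands are at most $t^{-a'}$, and the earlier ones are at most one. This proves the second claim. ∎

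## Appendix C. Proof of Theorem 5

Let $c$ be the constant of Theorem 2 for $r=1/4$. If $b_{N^2}\le c\kappa$, that theorem gives an instance with $\mathbb EZ(N^2)\ge3N^2/4$. Assume instead that $b_t>c\kappa$ for all $t\ge N^2$.

Let $n\ge N/2$ be the largest power of two not exceeding $N-1$. Let $H$ be the symmetric Sylvester–Hadamard matrix of order $n$, so that its entries are $\pm1$ and $H^2=nI$. Put
$$\tau=\frac{32(\Delta+3)}{c\sqrt n},\qquad B_0=\tau^2\Big(I+\frac{H}{2\sqrt n}\Big),\qquad z=\frac{n}{1024\,\tau^2}.$$
Then $0\prec B_0\preceq2\tau^2I$, and $z$ is a positive constant times $n^2$. Take $N$ large enough that $n\ge4$ and $2\tau^2\le1$.

Give the optimal arm mean $\Delta$ and all other arms mean $0$, and set $\mu_0=m$. A block of $n$ suboptimal arms has prior covariance $B_0$. Arms outside the block are independent of all others, and the suboptimal ones have prior variance one. The optimal arm has prior variance $h^2$, so through time $2N^2$ its index is at most
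$$\Delta+h^2\max_{k\le2N^2}|S_{i^*}(k)|+h\,b_{2N^2}.$$
Choose $h\in(0,1]$ so small that this is at most $\Delta+1$ with probability at least $7/8$.

If $\mathbb EZ(2N^2)>z/8$, we are done. Otherwise fix $t\in(N^2,2N^2]$, and let $V$ and $\mathbf S$ be the count matrix and noise sums of the block at time $t$. The process $\|\mathbf S\|_2^2-\operatorname{tr}V$ is a martingale, so
$$\mathbb E\|\mathbf S\|_2^2=\mathbb E\operatorname{tr}V\le z/8.$$
By Markov's inequality, with probability at least $5/8$,
$$\operatorname{tr}V\le z,\qquad\|\mathbf S\|_2^2\le z,\qquad Q_{i^*}(t)\le\Delta+1.\tag{C.1}$$

Assume (C.1), and let $B=(B_0^{-1}+V)^{-1}$ be the posterior covariance of the block. We have $0\preceq B_0-B\preceq B_0VB_0$ and $B_0-B\preceq2\tau^2I$. Hence
$$\|B_0-B\|_{\mathrm{Frob}}^2\le2\tau^2\operatorname{tr}(B_0VB_0)\le8\tau^6z=\frac{\tau^4n}{128},\qquad\|B\mathbf S\|_2^2\le4\tau^4z=\frac{\tau^2n}{256}.$$
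By averaging over rows, some arm $i$ in the block satisfies
$$\tau^{-4}\sum_j(B_0-B)_{ij}^2+2\tau^{-2}(B\mathbf S)_i^2\le\frac1{64}.$$

For this arm, $\mu_i(t)\ge-1$ and $B_{ii}\ge\tau^2(1-\frac14-\frac18)\ge\tau^2/4$. At most $n/4$ entries of its row differ from those of $B_0$ by more than $\tau^2/(4\sqrt n)$. At least $n/2$ off-diagonal entries therefore have $|B_{ij}|\ge\tau^2/(4\sqrt n)$, and hence $|\rho_{ij}(t)|\ge1/(8\sqrt n)$.

A vector with $n/2$ entries equal to $1/(8\sqrt n)$ and the rest zero lies in the Euclidean unit ball and has $\ell_1$ norm $\sqrt n/16$. The definition of $\kappa$ gives $F^i(t)\ge\sqrt n/(16\kappa)$. Thus
$$Q_i(t)\ge-1+c\kappa\cdot\frac\tau2\cdot\frac{\sqrt n}{16\kappa}=\Delta+2>Q_{i^*}(t).$$
A suboptimal arm is therefore selected at time $t$ with probability at least $5/8$. Summing over $t$ gives $\mathbb EZ(2N^2)\ge5N^2/8$. In every case, $\mathbb EZ(2N^2)$ is at least a constant times $N^2$. ∎
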